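\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\comb}{\mathsf{comb}}
\newcommand{\Col}{\mathsf{Col}}
\DeclareMathOperator{\vol}{vol}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Which rational graph neural networks express graded modal logic?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Graph Neural Networks (GNNs) with sum aggregation and ReLU activation express every query of graded modal logic (GC2) uniformly over all graphs. Khalife stated that no rational activation has this property. We show that this statement is false, and we replace it by an exact classification. A reduced fraction $A/B$ without real poles gives all of GC2 if and only if $B$ is not constant and $\deg A\ge\deg B+2$. More generally, an analytic o-minimal activation with Laurent expansions at infinity gives all of GC2 if and only if it is not a polynomial and grows faster than linearly. In particular GELU, SiLU and softplus do not, although they are asymptotic to ReLU. For bounded activations such as the sigmoid, our lower bound holds even when no classification margin is required. Finally, rational GNNs express a counting query that no ReLU GNN expresses.
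\end{abstract}

\maketitle

\section{Introduction}

A Graph Neural Network (GNN) computes a vector at each vertex of a graph by repeatedly adding up the vectors of the neighbors and applying a feedforward network. The same parameters can be used on graphs of any size. It is therefore natural to ask which properties of vertices one GNN can recognize on all graphs at once, and how the answer depends on its activation function.

A first line of work compares GNNs with color refinement, which bounds their ability to tell vertices apart \cite{MRF19,XHLJ19}. Whether a GNN of fixed size reaches this bound depends on the activation \cite{KB23}.

A second line of work, surveyed in \cite{Gro21,KL26}, compares GNNs with logics. Barcel\'o et al.\ \cite{BKM20} proved that ReLU GNNs express all of graded modal logic (GC2), and Grohe \cite{Gro21} raised the question for other activations. Piecewise linear and eventually constant activations are studied in \cite{BLMT24,BGL26}, and polynomial counting constraints for ReLU networks with mean aggregation in \cite{SBL26}. The work closest to ours concerns smooth activations. The main theorem of Khalife \cite{Kha23} states that some GC2 queries, such as ``every neighbor has degree at least two'', are expressed by no GNN with rational activations. Khalife and Tonelli-Cueto \cite{KT25} showed that this query is not expressible with bounded Pfaffian activations that converge superpolynomially fast, such as the sigmoid. They left open the characterization of the activations that give GC2.

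For feedforward networks on compact sets, the only obstacle to universal approximation is that the activation be a polynomial \cite{LLPS93}. We find that, within a large class of smooth activations, GNNs face exactly one further obstacle: slow growth at infinity.

\medskip
\textbf{Main contributions.} We first show that the main theorem of \cite{Kha23} is false as stated. The query used in its proof is expressed in three iterations with the activation $x^2+x/(1+x^2)$. We then determine exactly when its conclusion holds, for a class of \emph{tame} activations that contains all rational functions without real poles and the usual analytic activations. A tame activation gives all of GC2 if and only if it is neither a polynomial nor $O(|x|)$.

To our knowledge, the positive half gives the first analytic activations that express GC2 uniformly with sum aggregation. It extends to nested polynomial equations between neighbor counts, which are beyond ReLU GNNs. The negative half proves the conclusion of \cite{Kha23} for every rational activation for which it is true, including those of type $(3,2)$ used in \cite{BNT20}. It goes beyond \cite{KT25} in two ways. It applies to unbounded activations such as GELU, SiLU and softplus. For bounded activations, it needs neither a rate of convergence nor a classification margin.

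Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:statements} contains the counterexample and our statements. The positive half is proved in Section~\ref{sec:positive}, the negative half in Section~\ref{sec:negative}, and the separation from ReLU in Section~\ref{sec:relu}. Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graph neural networks}

Graphs are finite, simple and undirected, and each vertex has one of $\ell$ colors, where $\ell\ge1$ is fixed. We write $\Nb(v)$ for the set of neighbors of $v$, $\|\cdot\|$ for the maximum norm, $e_i$ for the $i$-th unit vector, and $[S]\in\{0,1\}$ for the truth value of a statement $S$. The set $\N$ contains $0$.

\begin{defi}
Let $\sigma:\R\to\R$. A \emph{$\sigma$-network} with $h\ge0$ hidden layers is a map $A_h\circ\sigma\circ\cdots\circ\sigma\circ A_0$, where the $A_i$ are real affine maps and $\sigma$ acts on each coordinate. A \emph{$\sigma$-GNN} with $T\ge1$ iterations is a sequence of $\sigma$-networks $\comb_t:\R^{d_t}\times\R^{d_t}\to\R^{d_{t+1}}$, $0\le t<T$, with $d_0=\ell$ and $d_T=1$. On a graph $G$ it sets $\xi^0(v)=e_i$ if $v$ has color $i$, and
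\[
\xi^{t+1}(v)=\comb_t\Big(\xi^t(v),\sum_{u\in\Nb(v)}\xi^t(u)\Big).
\]
Its output is $\xi(G,v)=\xi^T(v)$.
\end{defi}

This is the model of \cite{Kha23,KT25} with sum aggregation. Two $\sigma$-networks can be composed, and they can be run in parallel if they have the same number of hidden layers.

\subsection{Logical background}

A \emph{query} assigns a value $Q(G,v)\in\{0,1\}$ to each vertex of each graph. The queries of GC2 are obtained from the color predicates $\Col_i(x)$ by the operations
\[
\lnot\phi(x),\qquad\phi(x)\land\psi(x),\qquad\exists^{\ge K}y\,(E(x,y)\land\phi(y)).
\]
For $p\ge2$, the following GC2 query from \cite{Kha23} says that all neighbors of $x$ have degree at least $p$:
\[
Q_p(x):=\lnot\exists^{\ge1}y\,\big(E(x,y)\land\lnot\exists^{\ge p}x\,E(y,x)\big).
\]

Our construction works for a larger logic. It is an equational fragment of the Peano modal logic of \cite{SBL26}.

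\begin{defi}[The logic EC2]
Each $\Col_i$ is a formula of rank $0$. If $\phi_1,\dots,\phi_r$ are formulas and $P\in\Z[X_1,\dots,X_{2r}]$, then
\[
\big\langle P(\phi_1,\dots,\phi_r,\#\phi_1,\dots,\#\phi_r)=0\big\rangle
\]
is a formula, whose rank is one more than the largest rank of a $\phi_i$. To evaluate it at $v$, replace $\phi_i$ by its truth value at $v$, and $\#\phi_i$ by the number of neighbors of $v$ that satisfy $\phi_i$.
\end{defi}

EC2 contains GC2. Indeed $\lnot\phi$ is $\langle\phi=0\rangle$, the conjunction $\phi\land\psi$ is $\langle\phi\psi-1=0\rangle$, and the counting quantifier is the negation of $\langle\prod_{j=0}^{K-1}(\#\phi-j)=0\rangle$.

\subsection{Tame activations}

Fix an o-minimal expansion of the real field. \emph{Definable} means first-order definable in it with real parameters, and o-minimality means that every definable subset of $\R$ is a finite union of intervals (points count as intervals). We use the following standard facts \cite{vdD98}. Compositions and derivatives of definable functions are definable. Definable sets are Borel. A definable function $\R\to\R$ has a limit, possibly infinite, at each end. Finally:
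\begin{itemize}
\item[(UF)] If $S\subseteq\R^n\times\R$ is definable, the number of connected components of $\{x:(a,x)\in S\}$ is bounded independently of $a\in\R^n$.
\end{itemize}
For rational activations one can take the definable sets to be the semialgebraic sets. For the other examples below one can use Wilkie's theorem \cite{Wil99} that the real field expanded by all Pfaffian functions with chains defined on the whole space is o-minimal.

A real function $f(M)$, defined for large $M$, \emph{has an expansion} if there is a formal Laurent series $\hat f=\sum_{j\ge j_0}f_j\tau^j\in\R((\tau))$ such that, for every $N$,
\[
f(M)=\sum_{j_0\le j<N}f_jM^{-j}+O(M^{-N})\qquad(M\to+\infty).
\]
The series need not converge. It is unique, and $f\mapsto\hat f$ respects sums and products, as well as reciprocals when $\hat f\ne0$.

\begin{defi}
A function $\sigma:\R\to\R$ is \emph{tame} if it is real analytic and definable, and both $\sigma(M)$ and $\sigma(-M)$ have expansions. A function has \emph{linear growth} if it is $O(|x|)$ as $|x|\to\infty$, and it is \emph{superlinear} otherwise.
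\end{defi}

A tame function of linear growth is Lipschitz. Indeed its derivative is continuous and has limits at both ends, and these limits must be finite.

\begin{exa}
Rational functions without real poles are tame. The sigmoid $s(x)=1/(1+e^{-x})$, $\tanh$ and $\arctan$ are tame and bounded. The functions softplus $\log(1+e^x)$, SiLU $x\,s(x)$ and GELU $x\Phi(x)$, where $\Phi$ is the normal distribution function, are tame and have linear growth. They differ from $\max(0,x)$ by an exponentially small amount at both ends.
\end{exa}

\section{Uniform expressivity and the activation function}\label{sec:statements}

\begin{defi}
A GNN \emph{expresses} $Q$ (uniformly) if there is $\epsilon<1/2$ such that, for all $G$ and $v$, we have $\xi(G,v)\ge1-\epsilon$ when $Q(G,v)=1$ and $\xi(G,v)\le\epsilon$ when $Q(G,v)=0$. It \emph{decides} $Q$ if there is an open or closed half-line $H\subset\R$ such that $Q(G,v)=[\xi(G,v)\in H]$ for all $G$ and $v$.
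\end{defi}

The first notion is that of \cite{Gro21,Kha23,KT25}. The second drops the margin, so lower bounds for it are stronger. The reference point is the following result.

\begin{thm}[\cite{BKM20}]\label{thm:known}
Every GC2 query is expressed by a ReLU GNN. Every first-order query that is expressed by a GNN is a GC2 query.
\end{thm}

According to \cite{Kha23}, no rational GNN expresses $Q_2$. Here is a counterexample.

\begin{prop}\label{prop:counter}
Let $\sigma_0(x)=x^2+x/(1+x^2)$. A $\sigma_0$-GNN with three iterations expresses $Q_2$.
\end{prop}

\begin{proof}
We have $\sigma_0(x)+\sigma_0(-x)=2x^2$ and $\sigma_0(x)-\sigma_0(-x)=\rho(x):=2x/(1+x^2)$. So $\sigma_0$-networks compute $\rho$, and they compute products since $4xy=(x+y)^2-(x-y)^2$. The first iteration computes the degrees. In the second, $u$ receives $D(u)=\sum_{v\in\Nb(u)}\deg v$ and computes
\[
f(u)=\rho\big(1+8D(u)(\deg u-1)\big).
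\]
The third returns $\xi(v)=1-\sum_{u\in\Nb(v)}f(u)$.

Let $u\in\Nb(v)$. If $\deg u=1$, then $f(u)=1$. Otherwise $0<f(u)\le1/(4\deg v)$, because $D(u)\ge\deg v$ and $0<\rho(x)\le2/x$ for $x>0$. Hence $\xi(v)\ge3/4$ if $v$ satisfies $Q_2$, and $\xi(v)\le0$ if not.
\end{proof}

\begin{rem}
The proof in \cite[Section 4]{Kha23} uses the tree whose root has $m$ children, carrying $k_1,\dots,k_m$ leaves. It claims that the output at the root is a rational function of the $k_i$ whose degree is bounded independently of $m$. This fails at the aggregation step, because adding fractions multiplies their denominators. The GNN above returns $1-\sum_i\rho(1+8k_i(m+k_i))$, whose reduced denominator has degree $4m$.
\end{rem}

Our main result is the following classification.

\begin{thm}\label{thm:main}
For a tame activation $\sigma$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every EC2 query is expressed by a $\sigma$-GNN.
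\item[(ii)] Every GC2 query is expressed by a $\sigma$-GNN.
\item[(iii)] For some $p\ge2$, the query $Q_p$ is expressed by a $\sigma$-GNN.
\item[(iv)] $\sigma$ is superlinear and is not a polynomial.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:rational}
Let $\sigma=A/B$ be a reduced fraction without real poles. Then $\sigma$-GNNs express all of GC2 if and only if $B$ is not constant and $\deg A\ge\deg B+2$.
\end{cor}

By Theorem~\ref{thm:known}, the first-order queries expressed by rational GNNs are thus exactly those of GC2. Moreover, rational GNNs are strictly more expressive than polynomial ones. This answers two of the questions at the end of \cite{Kha23}.

The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate. The next two theorems give (iv)$\Rightarrow$(i) and (iii)$\Rightarrow$(iv), in stronger forms.

\begin{thm}\label{thm:positive}
Let $\sigma$ be locally Lipschitz, superlinear and not a polynomial, and suppose that $\sigma(M)$ and $\sigma(-M)$ have expansions. Let $Q$ be an EC2 query of rank at most $d$, where $d\ge1$, and let $\epsilon>0$. There is a $\sigma$-GNN with $2d$ iterations such that $|\xi(G,v)-Q(G,v)|\le\epsilon$ for all $G$ and $v$.
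\end{thm}

\begin{thm}\label{thm:negative}
Let $p\ge2$. The following hold already on graphs with one color.
\begin{enumerate}
\item[(a)] If $\sigma$ is tame and has linear growth, no $\sigma$-GNN expresses $Q_p$.
\item[(b)] If $\sigma$ is a polynomial, or a rational function of linear growth without real poles, no $\sigma$-GNN decides $Q_p$.
\item[(c)] If $\sigma$ is analytic, definable and bounded, no $\sigma$-GNN in which every $\comb_t$ has a hidden layer decides $Q_p$.
\item[(d)] If $\sigma$ is analytic and definable, no $\sigma$-GNN with at most two iterations decides $Q_p$.
\end{enumerate}
\end{thm}

The inexpressibility of $Q_p$ with polynomial activations is due to \cite{Kha23}, and is related to the one-in-a-box theorem of \cite{MP69}. Part (d) shows that the three iterations of Proposition~\ref{prop:counter} are optimal. Our last result shows that rational GNNs can even exceed ReLU GNNs.

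\begin{thm}\label{thm:relu}
Let $\ell\ge2$. The query $\langle(\#\Col_1)^2-\#\Col_2=0\rangle$ is expressed by a $\sigma_0$-GNN, but no ReLU GNN decides it.
\end{thm}

\section{Superlinear activations have full expressivity}\label{sec:positive}

\textbf{Overview.} We compute truth values approximately, and the difficulty is that aggregation multiplies errors by the degree. In \cite{KT25} this is handled by letting the network grow with a known bound on the degrees. Here each vertex computes its own bound $w$ on the nearby degrees. It then tests whether an integer $n$ is zero by evaluating a bump function at $w^an$, so that a fixed network has error polynomially small in $w$. Large multipliers play a similar role in rational approximations of Boolean functions \cite{BRS95}.

We cannot assume that $\sigma$-networks compute products exactly, or even the identity. We obtain both approximately by moving all arguments far out along the superlinear end of $\sigma$. Throughout this section, $\sigma$ is as in Theorem~\ref{thm:positive}. The first lemma uses two classical devices, finite differences and Richardson extrapolation.

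\begin{lem}\label{lem:gadgets}
There are $\sigma$-networks $q_N$ ($N\ge1$) and $\beta$ with one hidden layer, and a constant $C_\beta$, such that
\begin{enumerate}
\item[(1)] $q_N(x)=x^2+O(x^{-N})$ as $x\to+\infty$;
\item[(2)] $|\beta(x)-1|\le C_\beta|x|$ for $|x|\le1$, and $|\beta(x)|\le C_\beta/|x|$ for $x\ne0$.
\end{enumerate}
\end{lem}

\begin{proof}
There are polynomials $\pi_+,\pi_-$ with $\sigma(x)=\pi_\pm(x)+O(1/|x|)$ as $x\to\pm\infty$, and one of them has degree at least $2$. Replacing $\sigma(x)$ by $\sigma(-x)$ does not change the class of networks, so we may assume $n:=\deg\pi_+\ge2$. Write $\Delta f(x)=f(x+1)-f(x)$.

(1) Let $g=\Delta^{n-2}\sigma$. Expanding each $(x+i)^j$ in decreasing powers of $x$ gives
\[
g(x)=\sum_{-N<j\le2}a_jx^j+O(x^{-N})\qquad(x\to+\infty).
\]
The polynomial part is $\Delta^{n-2}\pi_+$, so $a_2\ne0$. The Vandermonde system
\[
\sum_{i=1}^{N+2}\mu_i\,i^j=[j=2]/a_2\qquad(-N<j\le2)
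\]
has a solution. Take $q_N(x)=\sum_i\mu_i\,g(ix)$.

(2) Let $r$ exceed the degrees of $\pi_+$ and $\pi_-$. Then $\Delta^r\sigma(x)=O(1/|x|)$ at both ends. Suppose that $\Delta^r\sigma$ vanishes identically. For each $x$, the sequence $(\sigma(x+i)-\pi_+(x+i))_{i\in\N}$ then has zero $r$-th differences, so it is a polynomial in $i$. It tends to $0$, so it is zero. This gives $\sigma=\pi_+$, which is excluded. Hence $\Delta^r\sigma(x_0)\ne0$ for some $x_0$. The function $\beta(x)=\Delta^r\sigma(x_0+x)/\Delta^r\sigma(x_0)$ is locally Lipschitz, equals $1$ at $0$, and is $O(1/|x|)$ at both ends.
\end{proof}

For $r\ge0$, let $\Omega_r=\{(x,w)\in\R^r\times\R: w\ge2,\ \|x\|\le w\}$.

\begin{lem}\label{lem:poly}
For every polynomial map $R:\R^{r+1}\to\R^s$ and every $N\ge1$, there is a $\sigma$-network $f$ with $\|f(x,w)-R(x,w)\|\le w^{-N}$ on $\Omega_r$. If $\deg R\le2$, it can be taken with exactly one hidden layer.
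\end{lem}

\begin{proof}
Suppose first that $\deg R\le2$. Each coordinate of $R$ is a linear combination of squares of affine functions $L(x,w)$. There is $C$ such that these finitely many functions satisfy $|L|\le Cw$ on $\Omega_r$. For a constant $A\ge2C$, write
\[
L^2=\tfrac12(Aw+L)^2+\tfrac12(Aw-L)^2-(Aw)^2.
\]
The three numbers squared on the right are at least $Aw/2$. Replacing these squares by $q_N$ therefore causes an error $O((Aw)^{-N})$, with a constant independent of $A$ once $A$ is large. For large $A$ the total error is at most $w^{-N}$.

Now let $e=\deg R\ge3$ and use induction on $e$. Let $S(x,w)$ list the monomials of degree at most $2$. Then $R=R'\circ S$ for a polynomial map $R'$ of degree at most $\lceil e/2\rceil<e$. By the first case, a network computes a pair $(\tilde S,\tilde w)$ within $w^{-N'}$ of $(S,2w^2)$, where $N'\ge1$ is chosen below. We have $\tilde w\ge w$ and
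\[
\|\tilde S\|\le w^2+1\le2w^2-1\le\tilde w.
\]
So by induction a second network, applied to $(\tilde S,\tilde w)$, computes $R'(\tilde S)$ within $w^{-N-1}$. By the mean value theorem, $\|R'(\tilde S)-R'(S)\|\le C'w^{2e-N'}$, where $C'$ depends only on $R'$. As $w\ge2$, this is at most $w^{-N-1}$ for a large enough $N'$. The total error is at most $2w^{-N-1}\le w^{-N}$.
\end{proof}

The next lemma carries data through hidden layers.

\begin{lem}\label{lem:carry}
There is a $\sigma$-network $\kappa$ with one hidden layer such that $\kappa(0)=0$ and $\kappa(1)=1$. For each $h\ge1$ there is a $\sigma$-network $\iota_h$ with exactly $h$ hidden layers such that $w\le\iota_h(w)\le2w$ for all $w\ge2$.
\end{lem}

\begin{proof}
Choose $a,b$ with $\sigma(a)\ne\sigma(b)$ and put $\kappa(x)=(\sigma(a+(b-a)x)-\sigma(a))/(\sigma(b)-\sigma(a))$. Next choose $\eta>0$ with $(1+2\eta)^h\le2$. By Lemma~\ref{lem:poly}, one hidden layer computes $(1+\eta)w$ within $\eta$ for all $w\ge2$. The result lies in $[w,(1+2\eta)w]$. Compose this network $h$ times.
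\end{proof}

\begin{lem}\label{lem:zero}
Let $P_1,\dots,P_s\in\Z[X_1,\dots,X_r]$ and $N\ge1$. There are $N'\ge1$ and a $\sigma$-network $f$ with at least one hidden layer such that
\[
\big|f_i(x,w)-[P_i(n)=0]\big|\le w^{-N}\qquad(1\le i\le s)
\]
whenever $w\ge2$, $n\in\Z^r$, $\|n\|\le w-1$ and $\|x-n\|\le w^{-N'}$.
\end{lem}

\begin{proof}
Choose an integer $a\ge N$ with $2^{a-N}\ge2C_\beta$. By Lemma~\ref{lem:poly}, there is a network $g$ with $|g_i(x,w)-w^aP_i(x)|\le w^{-a-1}$ on $\Omega_r$. The hypotheses put $(x,w)$ and $(n,w)$ in $\Omega_r$, where the derivatives of $P_i$ are bounded by a fixed power of $w$. So for a large enough $N'$ they imply $w^a|P_i(x)-P_i(n)|\le w^{-a-1}$, and hence
\[
|g_i(x,w)-w^aP_i(n)|\le w^{-a}.
\]
Put $f_i=\beta\circ g_i$. If $P_i(n)=0$, then $|f_i-1|\le C_\beta w^{-a}\le w^{-N}$. Otherwise $|P_i(n)|\ge1$, so $|g_i|\ge w^a/2$ and $|f_i|\le2C_\beta w^{-a}\le w^{-N}$.
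\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
For $0\le t<d$, let $b^t(v)$ list the truth values at $v$ of the color predicates and of the subformulas of $Q$ of rank at most $t$. Thus $b^0=\xi^0$. Let $b^d(v)=Q(G,v)$. Each coordinate of $b^{t+1}(v)$ has the form $[P(n^t(v))=0]$, where $P$ is a fixed integer polynomial and
\[
n^t(v)=\Big(b^t(v),\sum_{u\in\Nb(v)}b^t(u)\Big).
\]
(To copy the $i$-th coordinate, use $P=X_i-1$.)

Choose $N_d\ge1$ with $2^{-N_d}\le\epsilon$. For $t=d-1,\dots,0$, apply Lemma~\ref{lem:zero} to the polynomials defining $b^{t+1}$, with $N=N_{t+1}$. This gives $N'_t$ and a network $f^t$. Put $N_t=(2d+1)N'_t+1$.

Define weights by $W_0(v)=2$ and $W_{j+1}(v)=W_j(v)+\sum_{u\in\Nb(v)}W_j(u)$. Since edges are undirected, for $j\ge1$ we have
\begin{equation}\label{eq:weights}
W_j(v)\ge2+2\deg v,\qquad W_{j+1}(u)\ge W_j(v)\quad\text{for all }u\in\Nb(v)\cup\{v\}.
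\end{equation}

\textbf{The first $d$ iterations.} Iteration $1$ stores $\tilde W_1(v)=\iota_1(2+2\deg v)$; note that $\deg v$ is the sum of the coordinates of the aggregated vector. For $1\le j<d$, iteration $j+1$ stores
\[
\tilde W_{j+1}(v)=\iota_1\Big(\tilde W_j(v)+\sum_{u\in\Nb(v)}\tilde W_j(u)\Big).
\]
In each of these iterations the colors are copied exactly by $\kappa$, and the weights stored earlier are passed through $\iota_1$.

\textbf{The last $d$ iterations.} Put $x^0=b^0$. For $0\le t<d$, iteration $d+t+1$ computes
\[
x^{t+1}(v)=f^t\Big(x^t(v),\sum_{u\in\Nb(v)}x^t(u),\ \tilde W_{d-t}(v)\Big).
\]
In parallel it passes the weights through $\iota_h$, where $h$ is the number of hidden layers of $f^t$. The last iteration returns only $x^d$.

\textbf{Error bound.} Each iteration inflates the weights by a factor between $1$ and $2$. So at all times the stored values satisfy
\begin{equation}\label{eq:stored}
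W_j\le\tilde W_j\le2^{2d}W_j\le W_j^{2d+1}.
\end{equation}
We show by induction on $t$ that $\|x^t(v)-b^t(v)\|\le W_{d-t+1}(v)^{-N_t}$ for all $v$. This is clear for $t=0$. Assume it for $t$, fix $v$, and put $j=d-t$ and $w=\tilde W_j(v)$. By \eqref{eq:weights} and \eqref{eq:stored}, the first two arguments of $f^t$ differ from $n^t(v)$ by at most
\[
(1+\deg v)\,W_j(v)^{-N_t}\le W_j(v)^{-(2d+1)N'_t}\le w^{-N'_t}.
\]
Also $\|n^t(v)\|\le1+\deg v\le w-1$. Lemma~\ref{lem:zero} gives
\[
\|x^{t+1}(v)-b^{t+1}(v)\|\le w^{-N_{t+1}}\le W_{d-t}(v)^{-N_{t+1}},
\]
which completes the induction. For $t=d$ the error is at most $2^{-N_d}\le\epsilon$.
\end{proof}

\section{Activations of linear growth have limited expressivity}\label{sec:negative}

\textbf{Overview.} As in \cite{RTG23,Kha23,GR24,KT25}, we study the output on a symmetric family of graphs as a function of its parameters. In our graphs, a neighbor of degree $k$ of the vertex under study receives $k$ copies of one message. If $\sigma$ has linear growth, the unbounded part of every quantity at that neighbor is then proportional to $k$. This rules out a large multiple of $k-1$, which is what Proposition~\ref{prop:counter} used. We deduce that a neighbor of degree $1$ can be exchanged for a bounded real combination of neighbors of larger degrees. The resulting multiplicities need not be integers, and we use o-minimality to deal with this.

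Fix $p\ge2$ and a $\sigma$-GNN with $T$ iterations. Let $J\subset\{p,p+1,\dots\}$ be finite and nonempty, and let $m=(m_1,(m_k)_{k\in J})\in\N\times\N^J$. The graph $G[m]$ has $\prod_{k\in J}k$ vertices called \emph{hubs}. For each $k\in\{1\}\cup J$, split the hubs into blocks of size $k$, and for each block add $m_k$ new vertices adjacent exactly to the hubs of that block. All vertices have color $1$. Each hub has exactly $m_k$ neighbors of degree $k$, so
\begin{equation}\label{eq:hub}
\text{a hub of $G[m]$ satisfies $Q_p$ if and only if $m_1=0$.}
\end{equation}

Let $D=d_0+\dots+d_{T-1}$. For real $k>0$ and $z=(z^0,\dots,z^{T-1})\in\R^D$, define
\[
Y^0(k,z)=e_1,\qquad Y^{t+1}(k,z)=\comb_t\big(Y^t(k,z),\,kz^t\big),
\]
and put $Y=(Y^0,\dots,Y^{T-1})\in\R^D$. The map $Y$ does not depend on $J$, and $Y^t$ depends only on $k$ and $z^0,\dots,z^{t-1}$. For real $m\in\R\times\R^J$ we can therefore define $z(m)=(z^0(m),\dots,z^{T-1}(m))$ and $F(m)=z^T(m)$ by
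\begin{equation}\label{eq:rec}
z^0(m)=e_1,\qquad z^{t+1}(m)=\comb_t\Big(z^t(m),\sum_{k\in\{1\}\cup J}m_kY^t(k,z(m))\Big).
\end{equation}
For $m\in\N\times\N^J$, induction on $t$ shows that after $t$ iterations every hub of $G[m]$ holds $z^t(m)$, and every other vertex of degree $k$ holds $Y^t(k,z(m))$. So $F(m)$ is the output at the hubs.

\begin{lem}\label{lem:exchange}
For $m,m'\in\R\times\R^J$, put $\delta=\|\sum_k(m'_k-m_k)Y(k,z(m))\|$. If $\delta=0$, then $F(m')=F(m)$. If $\sigma$ is Lipschitz, then
\[
|F(m')-F(m)|\le C(1+\|m'\|)^{T-1}\delta,
\]
where $C$ depends only on the GNN and on $J$.
\end{lem}

\begin{proof}
Let $\gamma_t=\max_{s\le t}\|z^s(m')-z^s(m)\|$, so that $\gamma_0=0$. The sums in \eqref{eq:rec} for $m'$ and for $m$ differ by at most
\[
\delta+\sum_k|m'_k|\,\big\|Y^t(k,z(m'))-Y^t(k,z(m))\big\|.
\]
If $\delta=\gamma_t=0$, this is zero, and so $\gamma_{t+1}=0$. If $\sigma$ is Lipschitz, then so are the finitely many maps $\comb_t$ and $Y^t(k,\cdot)$, and we get $\gamma_{t+1}\le C'((1+\|m'\|)\gamma_t+\delta)$. Both claims follow by induction.
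\end{proof}

The next lemma passes from integer to real multiplicities. Its proof uses Davenport's method for counting lattice points \cite{Dav51}, which was brought to the o-minimal setting in \cite{BW14}.

\begin{lem}\label{lem:direction}
Let $X\subseteq\R^K$ be definable and contain $\N^K$. There is $u\in[1,2]^K$ such that, for every $C>0$, infinitely many $M\in\N$ satisfy $Mu+[-C,C]^K\subseteq X$.
\end{lem}

\begin{proof}
For $R,C>0$, put $Z_0=[0,R]^K\setminus X$ and $Z_i=Z_{i-1}+[-C,C]e_i$ for $1\le i\le K$. By (UF), there is $b$, independent of $R$ and $C$, such that each line parallel to an axis meets each $Z_i$ in at most $b$ intervals.

The length of a bounded interval and its number of integer points differ by at most $1$. Measure $Z_0$ while replacing Lebesgue measure on $[0,R]$ by counting measure on $[0,R]\cap\Z$, one coordinate at a time. By Fubini's theorem, each step changes the result by at most $b(R+1)^{K-1}$. Since $Z_0$ has no integer point, $\vol Z_0\le Kb(R+1)^{K-1}$. Fubini's theorem also gives $\vol Z_i\le\vol Z_{i-1}+2Cb(R+2C)^{K-1}$. Hence $\vol Z_K=O(R^{K-1})$ for fixed $C$.

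For integers $M\ge C\ge1$, let $U_{C,M}$ be the set of $u\in[1,2]^K$ such that $Mu+[-C,C]^K\not\subseteq X$. Take $R=3M$. These cubes lie in $[0,R]^K$, so $u\in U_{C,M}$ implies $Mu\in Z_K$. Thus $\vol U_{C,M}=O(1/M)$ for fixed $C$, and each set $\bigcap_{M\ge M_0}U_{C,M}$ is null. Take $u$ outside these countably many null sets.
\end{proof}

We now show that the exchange is possible. The growth condition enters through the following lemma.

\begin{lem}\label{lem:regular}
Let $\sigma$ be tame and of linear growth.
\begin{enumerate}
\item[(1)] For every $u\in\R^J$, the coordinates of $M\mapsto z(0,Mu)$ have expansions.
\item[(2)] Let $\zeta(M)\in\R^D$ have coordinates with expansions. For every $k>0$, the vector $Y(k,\zeta(M))$ has an expansion $\hat Y(k)=\sum_{j\ge j_0}Y_j(k)\tau^j$, where $j_0$ does not depend on $k$ and each $Y_j$ is analytic on $(0,\infty)$.
\end{enumerate}
\end{lem}

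\begin{proof}
Let $f(M)$ have an expansion. If $\hat f$ has no negative power of $\tau$, then $f-f_0=O(1/M)$. By Taylor's formula, $\sigma\circ f$ has the expansion
\begin{equation}\label{eq:finite}
\sum_{i\ge0}\frac{\sigma^{(i)}(f_0)}{i!}\,(\hat f-f_0)^i.
\end{equation}
Otherwise $1/f=O(1/M)$, and $f$ tends to $+\infty$ or $-\infty$ according to the sign of its leading coefficient. By linear growth, the expansion of $\sigma(x)$ at that end has the form $\alpha x+\sum_{i\ge0}\alpha_ix^{-i}$. So $\sigma\circ f$ has the expansion
\begin{equation}\label{eq:infinite}
\alpha\hat f+\sum_{i\ge0}\alpha_i\hat f^{-i}.
\end{equation}
In both formulas, only finitely many $i$ contribute to each power of $\tau$. Functions with expansions are thus closed under sums, products and composition with $\sigma$. With \eqref{eq:rec}, this proves (1).

For (2), call a function $f(k,M)$ \emph{regular} if for each $k>0$ it has an expansion $\sum_{j\ge j_0}f_j(k)\tau^j$, where $j_0$ is independent of $k$, each $f_j$ is analytic on $(0,\infty)$, and
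\[
f_j(k)=a_jk\quad\text{for all }j<0,\text{ with constants }a_j.
\]
Constants and the coordinates of $k\zeta(M)$ are regular, and so are real linear combinations of regular functions. It remains to show that $\sigma\circ f$ is regular when $f$ is.

If all $a_j$ vanish, then \eqref{eq:finite} applies for every $k$. It has no negative power of $\tau$, and its coefficients are polynomials in the analytic functions $\sigma^{(i)}(f_0(k))$ and $f_j(k)$.

Otherwise the leading coefficient of $\hat f$ is $ak$ with $a\ne0$. Its sign does not depend on $k>0$, so \eqref{eq:infinite} applies with the same $\alpha$ and $\alpha_i$ for every $k$. The series $\hat f^{-1}$ has only positive powers of $\tau$, and its coefficients are polynomials in $1/(ak)$ and the $f_j(k)$. So all coefficients of \eqref{eq:infinite} are analytic, and for $j<0$ the coefficient of $\tau^j$ is $\alpha a_jk$.
\end{proof}

\begin{lem}\label{lem:bounded}
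Let $\sigma$ be tame and of linear growth. There is a set $J=\{p,\dots,p+K-1\}$, depending only on the GNN and on $p$, with the following property. For every $\zeta$ as in Lemma~\ref{lem:regular}(2), there are power series $\hat c_k\in\R[[\tau]]$ such that
\[
\hat Y(1)=\sum_{k\in J}\hat c_k\,\hat Y(k).
\]
If $\sigma$ and $\zeta$ are rational functions, the $\hat c_k$ can be taken to be rational functions of $\tau$.
\end{lem}

\begin{proof}
The map $Y$ is definable. By (UF), there is $K\ge2$ such that, for all $a,z\in\R^D$, the set
\begin{equation}\label{eq:components}
\{k>0:|a\cdot Y(k,z)|<1\}
\end{equation}
has fewer than $K$ connected components. This defines $J$.

Let $\mathbb F=\R((\tau))$; in the rational case, let $\mathbb F$ be its subfield $\R(\tau)$. Then $\hat Y(k)\in\mathbb F^D$, and $\mathcal O=\mathbb F\cap\R[[\tau]]$ is a principal ideal domain with fraction field $\mathbb F$. Suppose that $\hat Y(1)$ is not in the module $E=\sum_{k\in J}\mathcal O\,\hat Y(k)$. This module is finitely generated and torsion-free, so it has a basis, which extends to an $\mathbb F$-basis of $\mathbb F^D$. In this basis, either a coordinate of $\hat Y(1)$ along $E$ is outside $\mathcal O$, or one of its other coordinates is nonzero. Take that coordinate form, multiplied in the second case by a suitable power of $\tau$. We obtain $\lambda\in\mathbb F^D$ with
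\[
\lambda\cdot\hat Y(k)\in\mathcal O\quad(k\in J),\qquad\lambda\cdot\hat Y(1)\notin\mathcal O.
\]

For $k>0$, write $\lambda\cdot\hat Y(k)=\sum_jh_j(k)\tau^j$. By Lemma~\ref{lem:regular}, the $h_j$ are analytic and the indices are bounded below independently of $k$. Let $j$ be the least index such that $h_j$ is not identically zero. Then $j<0$, and so $h_j$ vanishes on $J$. By analyticity, between any two consecutive elements of $J$ we can choose a point where $h_j\ne0$. After multiplying $\lambda$ by a real constant, $|h_j|>1$ at these $K-1$ points.

Truncate $\lambda$ to a vector $\lambda^*$ of Laurent polynomials, at an order high enough that $(\lambda-\lambda^*)\cdot\hat Y(k)\in\R[[\tau]]$ for all $k$. Put $a(M)=M^j\lambda^*(1/M)$. For every $k>0$,
\[
\lim_{M\to\infty}a(M)\cdot Y(k,\zeta(M))=h_j(k).
\]
So for large $M$, the set \eqref{eq:components} with $a=a(M)$ and $z=\zeta(M)$ contains $J$ and omits the $K-1$ chosen points. It then has at least $K$ components, a contradiction.
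\end{proof}

When the messages stay in a compact set, the exchange is exact and no expansion is needed.

\begin{lem}\label{lem:compact}
Let $\sigma$ be analytic and definable, and let $B\subset\R^D$ be compact. There are a finite nonempty $J\subset\{p,p+1,\dots\}$ and a constant $C$ such that, for each $z\in B$, we can write $Y(1,z)=\sum_{k\in J}c_kY(k,z)$ with $|c_k|\le C$.
\end{lem}

\begin{proof}
Fix $z_0\in B$. The ring $\mathcal A$ of germs of real analytic functions at $z_0$ is local and Noetherian \cite{Rui93}. Let $\mathfrak m$ be its maximal ideal, and let $E\subseteq\mathcal A^D$ be the submodule generated by the germs $Y(k,\cdot)$ for integers $k\ge p$. Krull's intersection theorem \cite[Chapter 10]{AM69}, applied to the finitely generated module $\mathcal A^D/E$, gives $E=\bigcap_n(E+\mathfrak m^n\mathcal A^D)$.

Suppose that $Y(1,\cdot)\notin E$. Then, for some $n$, there is an $\R$-linear form $\lambda$ on $\mathcal A^D$ that vanishes on $E+\mathfrak m^n\mathcal A^D$ but not on $Y(1,\cdot)$. Such a form is a linear combination of partial derivatives at $z_0$ of order less than $n$. So $h(k)=\lambda(Y(k,\cdot))$ is analytic and definable on $(0,\infty)$. It vanishes at all integers $k\ge p$, hence on an open interval by o-minimality, hence everywhere. This contradicts $h(1)\ne0$.

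Therefore $Y(1,\cdot)$ is a finite combination of the $Y(k,\cdot)$, $k\ge p$, with analytic coefficients. On some neighborhood of $z_0$ this identity holds and its coefficients are bounded. Finitely many such neighborhoods cover $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Suppose that the GNN expresses $Q_p$ in case (a), or decides it in the other cases. Then there are disjoint half-lines $H_1$ and $H_0$ that contain its outputs on the positive and the negative instances respectively. In case (a) they are at positive distance.

\textbf{Claim.} \emph{We can choose $J$ so that, for every $u\in\R^J$, there is a function $c(M)\in\R^J$, bounded as $M\to\infty$, for which}
\[
\delta(M):=\Big\|Y(1,z(0,Mu))-\sum_{k\in J}c_k(M)\,Y(k,z(0,Mu))\Big\|
\]
\emph{is $O(M^{-T})$ in case (a), and is zero for all large $M$ in the other cases.}

In case (a), take $J$ from Lemma~\ref{lem:bounded}. By Lemma~\ref{lem:regular}(1), we may apply it to $\zeta(M)=z(0,Mu)$. Truncate the series $\hat c_k$ at a high enough order and evaluate them at $\tau=1/M$.

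In case (b) with $\sigma$ rational of linear growth, $\zeta$ is rational. Lemma~\ref{lem:bounded} then gives an identity between rational functions, whose coefficients $\hat c_k$ have no pole at $\tau=0$. Take $c_k(M)=\hat c_k(1/M)$. If $\sigma$ is a polynomial, then $Y(k,z)$ is a polynomial map. Take $|J|$ larger than its degree; Lagrange interpolation in $k$ gives constant coefficients $c_k$.

In case (c), every $\comb_t$ is a bounded map. So all $z(m)$ lie in a compact set $B$ that does not depend on $J$, and Lemma~\ref{lem:compact} applies. In case (d), $Y(k,z)$ depends on $z$ only through $z^0$, and $z^0(m)=e_1$. So Lemma~\ref{lem:compact} applies with $B$ a single point. This proves the claim.

Now consider the definable set
\[
X=\{x\in\R^J: F(0,x)\in H_1\text{ and }F(1,x)\in H_0\}.
\]
By \eqref{eq:hub}, it contains $\N^J$. Take $u$ from Lemma~\ref{lem:direction}, and then $c(M)$ from the claim. As $c$ is bounded, both $Mu$ and $Mu-c(M)$ lie in $X$ for infinitely many $M\in\N$. For these $M$,
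\[
F(0,Mu)\in H_1\qquad\text{and}\qquad F(1,Mu-c(M))\in H_0.
\]
Apply Lemma~\ref{lem:exchange} to $m=(0,Mu)$ and $m'=(1,Mu-c(M))$, for which $\delta=\delta(M)$. In case (a), $\sigma$ is Lipschitz, so the two values differ by $O(M^{T-1}M^{-T})=O(1/M)$. In the other cases they are equal for large $M$. Either way we have a contradiction.
\end{proof}

\begin{rem}
The proof of (a) treats each neuron separately. It remains valid if every neuron has its own tame activation of linear growth. The identity is one of these, so skip connections are covered.
\end{rem}

\section{A rational query beyond ReLU}\label{sec:relu}

Hubs also give a short lower bound for ReLU, with convexity in place of analyticity.

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
The query is in EC2, so a $\sigma_0$-GNN expresses it by Theorem~\ref{thm:positive}. Suppose that a ReLU GNN with $s$ hidden neurons in total decides it with a half-line $H$. For $z=(z^0,\dots,z^{T-1})\in\R^D$, let $\Psi(z)=y^T$, where $y^0=e_1$ and $y^{t+1}=\comb_t(y^t,z^t)$. Classify the points $z$ by the set of neurons whose input is positive. This splits $\R^D$ into at most $2^s$ convex sets, and $\Psi$ is affine on each of them. So $\Psi^{-1}(H)$ is a union of at most $2^s$ convex sets.

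Let $n=4(2^s+1)^2$. Take $n$ hubs of color $1$ and $n$ hubs of color $2$. For every set of hubs that contains both colors, add a vertex of color $1$ adjacent exactly to that set. By symmetry, all hubs of color $i$ have the same sequence of embeddings $z_i\in\R^D$. An added vertex with $a$ neighbors of color $1$ and $b$ neighbors of color $2$ has output $\Psi(az_1+bz_2)$. Therefore the set
\[
S=\{(a,b)\in\R^2:\Psi(az_1+bz_2)\in H\}
\]
is a union of at most $2^s$ convex sets, and a point of $\{1,\dots,n\}^2$ lies in $S$ if and only if $b=a^2$.

Two of the points $(2i,4i^2)$, $1\le i\le2^s+1$, lie in the same convex set, say those with indices $i\ne j$. Their midpoint $(i+j,\,2i^2+2j^2)$ then lies in $S\cap\{1,\dots,n\}^2$. But $2i^2+2j^2-(i+j)^2=(i-j)^2\ne0$, a contradiction.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

A GNN has to control the errors that accumulate over large neighborhoods. ReLU does so by computing truth values exactly. A superlinear non-polynomial activation does so by adapting its precision to the degrees around each vertex. The analytic versions of ReLU can do neither, so an activation may be uniformly as close to ReLU as one wishes and still have a weaker logic.

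These results concern exact real arithmetic. Our construction uses values that grow polynomially with the degrees, and we make no claim about floating point computation or about training. It also relies on edges being undirected, through \eqref{eq:weights}. We leave three questions.

\smallskip
\textbf{Question 1:} Exactly which GC2 queries are expressed with polynomial activations, and which with tame activations of linear growth?

\smallskip
\textbf{Question 2:} Does Theorem~\ref{thm:negative}(a) hold with global readout? In that model the unbounded part of a message need not be proportional to $k$.

\smallskip
\textbf{Question 3:} Can the $2d$ iterations of Theorem~\ref{thm:positive} be reduced to $d+O(1)$?

\begin{thebibliography}{BLMT24}

\bibitem[AM69]{AM69} M.~F. Atiyah and I.~G. Macdonald. \emph{Introduction to Commutative Algebra}. Addison-Wesley, 1969.

\bibitem[BGL+26]{BGL26} P.~Barcel\'o, F.~Geerts, M.~Lanzinger, K.~Pakhomenko, and J.~Van den Bussche. A logical view of GNN-style computation and the role of activation functions. \emph{Proc. ACM Manag. Data}, 4(2), 2026.

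\bibitem[BKM+20]{BKM20} P.~Barcel\'o, E.~V. Kostylev, M.~Monet, J.~P\'erez, J.~Reutter, and J.-P. Silva. The logical expressiveness of graph neural networks. In \emph{ICLR}, 2020.

\bibitem[BLMT24]{BLMT24} M.~Benedikt, C.-H. Lu, B.~Motik, and T.~Tan. Decidability of graph neural networks via logical characterizations. In \emph{ICALP}, 2024.

\bibitem[BNT20]{BNT20} N.~Boull\'e, Y.~Nakatsukasa, and A.~Townsend. Rational neural networks. In \emph{NeurIPS}, 2020.

\bibitem[BRS95]{BRS95} R.~Beigel, N.~Reingold, and D.~Spielman. PP is closed under intersection. \emph{J. Comput. System Sci.}, 50:191--202, 1995.

\bibitem[BW14]{BW14} F.~Barroero and M.~Widmer. Counting lattice points and o-minimal structures. \emph{Int. Math. Res. Not.}, 2014(18):4932--4957, 2014.

\bibitem[Dav51]{Dav51} H.~Davenport. On a principle of Lipschitz. \emph{J. London Math. Soc.}, 26:179--183, 1951.

\bibitem[GR24]{GR24} M.~Grohe and E.~Rosenbluth. Are targeted messages more effective? arXiv:2403.06817, 2024.

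\bibitem[Gro21]{Gro21} M.~Grohe. The logic of graph neural networks. In \emph{LICS}, 2021.

\bibitem[KB23]{KB23} S.~Khalife and A.~Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.

\bibitem[Kha23]{Kha23} S.~Khalife. The logic of rational graph neural networks. arXiv:2310.13139, 2023.

\bibitem[KL26]{KL26} A.~Kuusisto and C.~Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.

\bibitem[KT25]{KT25} S.~Khalife and J.~Tonelli-Cueto. Is uniform expressivity too restrictive? Towards efficient expressivity of GNNs. In \emph{ICLR}, 2025. arXiv:2410.01910.

\bibitem[LLPS93]{LLPS93} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

\bibitem[MP69]{MP69} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

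\bibitem[MRF+19]{MRF19} C.~Morris, M.~Ritzert, M.~Fey, W.~L. Hamilton, J.~E. Lenssen, G.~Rattan, and M.~Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. In \emph{AAAI}, 2019.

\bibitem[RTG23]{RTG23} E.~Rosenbluth, J.~Toenshoff, and M.~Grohe. Some might say all you need is sum. arXiv:2302.11603, 2023.

\bibitem[Rui93]{Rui93} J.~M. Ruiz. \emph{The Basic Theory of Power Series}. Vieweg, 1993.

\bibitem[SBL26]{SBL26} M.~S\"alzer, P.~Bergstr\"a{\ss}er, and A.~W. Lin. The polynomial counting capabilities of message passing neural networks. arXiv:2605.10393, 2026.

\bibitem[vdD98]{vdD98} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[Wil99]{Wil99} A.~J. Wilkie. A theorem of the complement and some new o-minimal structures. \emph{Selecta Math. (N.S.)}, 5:397--421, 1999.

\bibitem[XHLJ19]{XHLJ19} K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

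\end{thebibliography}

\end{document}
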